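# Restarts Can Replace Friction: Optimal-Order Rates for Undamped Convex Dynamics and Unit Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be convex, with Lipschitz gradient and at least one minimizer. We give a deterministic rule for setting the velocity of $\ddot X=-\nabla f(X)$ to zero. The rule observes only the motion and uses no constant of $f$. The trajectory satisfies $f(X(t))-f(z)\le C\|x_0-z\|^2/t^2$ for all $z$ and all $t>0$. It also adapts to the growth of $f$; under quadratic growth with constant $\mu$ it converges at rate $e^{-c\sqrt\mu\,t}$. The constants $C$ and $c$ are absolute. For every growth profile that is quadratic or flatter, with no bound imposed on the dimension or on the Lipschitz constant, no nonnegative damping is faster in the worst case by more than an absolute factor. This holds even for damping chosen with full knowledge of $f$. Corresponding upper bounds hold for the proximal gradient method with momentum one, which needs only a step size $s\le 1/L$ and no function values.

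## 1 Introduction

The report [S] asks which damping $r(t)\ge0$ makes

$$\ddot X+r(t)\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0 \tag{1}$$

converge fastest. Guided by Pontryagin's principle, it proposes to use no friction and to restart, that is, to set the velocity to zero at suitable moments. For the gradient restart test it leaves two gaps. Beyond quadratics it has no bound on the time between restarts, and its discrete rate is essentially that of gradient descent.

We show that, with a different test, this proposal is right up to a constant factor in time. For convex $f$ with Lipschitz gradient and a minimizer, one restart rule has the following properties.

- It has the $O(1/t^2)$ guarantee of Nesterov's damping $3/t$, against every comparison point (Theorem 1).
- It adapts to unknown growth, without logarithmic losses (Theorem 2).
- On each individual function it attains any fixed fraction below one of the optimal-control decrease, with a constant slowdown (Corollary 2).
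- On each class of quadratic or flatter growth, with unrestricted dimension and Lipschitz constant, it is worst-case optimal among all dampings up to an absolute factor (Theorem 3).

Section 2 reviews earlier work, and Section 3 proves these statements. Section 4 proves the upper bounds for the composite unit-momentum iteration of [S] (Theorem 4). With the new test, that iteration halves its error bound on strongly convex problems every $O(1/\sqrt{\mu s})$ steps, in place of the $O(1/(\mu s))$ proved in [S].

## 2 Backgrounds

Throughout, $f$ is convex on $\mathbb R^d$, with minimum value $f^*$ and a nonempty set of minimizers $X^*$. Until Section 4, $\nabla f$ is $L$-Lipschitz for some $L$.

### 2.1 The optimal damping question

Su, Boyd and Candès [1] identified (1) with $r=3/t$ as the limit of Nesterov's method and proved $f(X(t))-f^*\le2\|x_0-x^*\|^2/t^2$. O'Donoghue and Candès [2] introduced the gradient restart test, which restarts when the motion turns uphill. Bao, Chen, Li and Sun [8] showed that, for Nesterov's damping, this test may never fire on a smooth strongly convex function.

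A *damped trajectory* is a solution of (1) with some measurable $r\ge0$ and with finitely many restarts in each bounded interval. Precisely,

$$\dot X(t)=-\int_0^t k(t,u)\,\nabla f(X(u))\,du, \tag{2}$$

where $k(t,u)=\exp(-\int_u^t r)$ if there is no restart in $(u,t]$, and $k(t,u)=0$ otherwise. The damping and the restart times may depend on $f$ in any way. The energy $f(X)+\frac12\|\dot X\|^2$ never increases.

### 2.2 Restarting the undamped system

Teel, Poveda and Le [3] restart at maxima of the kinetic energy. They obtain a non-accelerated linear rate, assuming a bound on the restart times. Scagliotti and Colli Franzone [4] restart when kinetic energy divided by time is maximal. They need no such assumption, and their bound on the halving time has order $(L/\mu)^2/\sqrt\mu$.

Accelerated rates have been proved in three other settings.

- Wang [5] treats strongly convex quadratics with tuned restart times.
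- Fu and Wibisono [6] use random restart times and prove bounds in expectation.
- Wang, Srinivasan, Fu, Mitra, Wilson and Wibisono [7] prove deterministic bounds, but at each restart they move the particle to an average of its past positions.

The linear rates in [6, 7] use the value of $\mu$. Our rule is deterministic, leaves the position unchanged, and does not know $\mu$. It relies on a differential inequality from [7] and uses the test of [4] to start each stage. The main new step is Lemma 3, which shows that a good moment to restart must occur within a prescribed window.

### 2.3 Adapting to unknown growth

Fix $\delta_0>0$ with $\delta_0\ge f(x_0)-f^*$, and put $\delta_j=2^{-j}\delta_0$. A nondecreasing function $\omega:(0,\delta_0]\to(0,\infty)$ is a *growth profile* of $f$ if

$$f(x)-f^*\le\delta\quad\Longrightarrow\quad \operatorname{dist}(x,X^*)\le\omega(\delta)\qquad(0<\delta\le\delta_0).$$

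We write

$$\sigma_j=\frac{\omega(\delta_j)}{\sqrt{\delta_j}},\qquad \mathcal T_J=\sum_{j=0}^{J-1}\sigma_j\qquad(J\ge1). \tag{3}$$

Quadratic growth, which follows from $\mu$-strong convexity, corresponds to $\omega(\delta)=\sqrt{2\delta/\mu}$.

Restarting an $O(1/k^2)$ method to exploit growth is a classical idea; see [9, 10, 11] for parameter-free versions. Optimal oracle complexity under unknown growth has been obtained by other methods [12, 13]. We do not claim to improve that complexity. Our question is whether undamped motion, which may oscillate forever, can reach the same rates through restarts alone.

## 3 Continuous Case Analysis

### 3.1 The restart rule

A *run* is a solution of $\ddot X=-\nabla f(X)$ started from rest at a point $x$. Let $u$ be the time since the run began, and put

$$K(u)=\tfrac12\|\dot X(u)\|^2=f(x)-f(X(u)),\qquad Y(u)=\int_0^u(u-v)K(v)\,dv.$$

The rule stores an *anchor* $\bar x$, a *clock* $a$ and a *peak* $w$.

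> **Algorithm 1.** Set $x=\bar x=x_0$ and $a=w=0$. Repeat:
>
> 1. Start a run at $x$. If $x$ is a minimizer, stay there.
> 2. If $a=0$, let $\tau$ be the first $u>0$ with $u\dot K(u)\le K(u)$. If $a>0$, let $\tau$ be the first $u\ge a/14$ with
> $$(a^2+u^2)K(u)\ge 6Y(u). \tag{4}$$
> 3. Restart. Set $x\leftarrow X(\tau)$, then $a\leftarrow\sqrt{a^2+\tau^2}$, then $w\leftarrow\max\{w,\|x-\bar x\|/a\}$.
> 4. If $\|x-\bar x\|/a\le w/3$, set $\bar x\leftarrow x$ and $a\leftarrow0$, $w\leftarrow0$.

A *stage* is the sequence of runs sharing one anchor. It is *completed* when the test in step 4 fires. Joining all runs gives a continuous trajectory $X(t)$, where $t$ is the total elapsed time.

### 3.2 Energy function approach

For a comparison point $z$, define

$$E_z(a,x)=a^2\big(f(x)-f(z)\big)+\|x-z\|^2.$$

The test (4) certifies that this energy has not increased, for every $z$ at once.

**Lemma 1.** *Along a run from $x$, for all $z$ and all $a,u\ge0$,*

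$$E_z\big(\sqrt{a^2+u^2},X(u)\big)\le E_z(a,x)+6Y(u)-(a^2+u^2)K(u).$$

*Proof.* Put $q(u)=\|X(u)-z\|^2$. As in [7, Lemma 2], convexity and conservation of energy give

$$\ddot q=2\|\dot X\|^2-2\langle\nabla f(X),X-z\rangle\le 6K-2\big(f(x)-f(z)\big). \tag{5}$$

Since $\dot q(0)=0$, integrating twice gives $q(u)\le q(0)+6Y(u)-u^2(f(x)-f(z))$. Add $(a^2+u^2)(f(X(u))-f(z))$ to both sides and use $f(X(u))=f(x)-K(u)$. ∎

We first treat the opening run of a stage.

**Lemma 2.** *Suppose $a=0$ and $x\notin X^*$. Then $1/\sqrt{2L}\le\tau<\infty$, and $E_z(u,X(u))\le\|x-z\|^2$ for all $z$ and all $u\le\tau$. Moreover,*

$$\tau^2\le \frac{8\operatorname{dist}(x,X^*)^2}{f(x)-f^*}. \tag{6}$$

*Proof.* Let $g=\nabla f(x)$ and $G=\max_{v\le u}\|\nabla f(X(v))-g\|$. Then $G\le Lu^2(\|g\|+G)/2$. So $G<\|g\|/3$ when $0<u<1/\sqrt{2L}$. The vector $\bar g=-\dot X(u)/u$ is the mean gradient over $[0,u]$. For these $u$,

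$$u\dot K-K=\tfrac{u^2}{2}\big(\|\nabla f(X)\|^2-\|\nabla f(X)-\bar g\|^2\big)>0,$$

because the first norm exceeds $2\|g\|/3$ and the second is at most $2G$. This gives the lower bound on $\tau$.

The ratio $K(u)/u$ is positive and increasing until $\tau$, while $K\le f(x)-f^*$. Hence $\tau$ is finite. For $u\le\tau$, the same monotonicity gives

$$Y(u)\le \frac{K(u)}{u}\int_0^u(u-v)v\,dv=\frac{u^2K(u)}6.$$

Lemma 1 now gives the energy bound.

Finally, $K(\tau/2)\le K(\tau)/2$, so $f(X(\tau/2))-f^*\ge(f(x)-f^*)/2$. The energy bound at $u=\tau/2$, with $z$ the minimizer nearest to $x$, gives (6). ∎

In later runs the particle could conceivably linger near its starting height, so that (4) never holds. Convexity rules this out. The proof applies (5) to a point that the particle has already visited.

**Lemma 3.** *Suppose $a>0$ and $x\notin X^*$. Then (4) holds at some $u\in[a/14,a]$.*

*Proof.* Put $u_0=a/14$. Let $M=K(u_1)>0$ be the maximum of $K$ on $[0,u_0]$. Suppose (4) fails throughout $[u_0,a]$. Since $\ddot Y=K$, we have $\ddot Y<6Y/(a^2+u^2)$ there.

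The function

$$\bar Y(u)=Mu_0\,u\,(1+u^2/a^2)$$

satisfies $\ddot{\bar Y}=6\bar Y/(a^2+u^2)$. Also $Y(u_0)\le Mu_0^2/2<\bar Y(u_0)$ and $\dot Y(u_0)\le Mu_0<\dot{\bar Y}(u_0)$. Thus $\bar Y-Y$ starts positive and increasing, and it is convex as long as it is positive. It therefore stays positive, and

$$Y(a)\le\bar Y(a)=Ma^2/7.$$

Now take $z=X(u_1)$ in (5). Then $f(x)-f(z)=M$ and $q(u_1)=\dot q(u_1)=0$. Integrating twice from $u_1$ gives

$$0\le q(a)\le6Y(a)-M(a-u_1)^2\le Ma^2\Big(\frac67-\frac{169}{196}\Big)<0,$$

a contradiction. ∎

Every run that starts outside $X^*$ therefore ends, and it lasts at least $1/(14\sqrt{2L})$. So $X(t)$ is defined for all $t\ge0$.

Consider such a run, with duration $\tau$, that takes $(a,x)$ to $(a_+,x_+)$ in step 3. With $\gamma=29$, it has the following properties.

- **(R1)** $f\le f(x)$ throughout the run.
- **(R2)** $E_z(a_+,x_+)\le E_z(a,x)$ for all $z$.
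- **(R3)** $\tau\le\gamma(a_+-a)$. If $a>0$, then $a_+\le\sqrt2\,a$.
- **(R4)** If $a=0$, then $x_+\ne x$, and $u^2(f(X(u))-f(z))\le\|x-z\|^2$ for all $z$ throughout the run.

For (R3), note that $a\le14\tau$ implies $a_+-a=\tau^2/(a+a_+)\ge\tau/29$, and that $\tau\le a$ when $a>0$. The proofs of Theorems 1 and 2 use only (R1)–(R4) and (6).

### 3.3 Counting the stages

By (R1), the values of $f$ at restart points are nonincreasing. By (R3), a stage lasts at most $\gamma$ times its final clock. By (R2), a restart point $x$ with clock $a$ and anchor $\bar x$ satisfies

$$a^2\big(f(x)-f(z)\big)+\|x-z\|^2\le\|\bar x-z\|^2\qquad\text{for all }z. \tag{7}$$

This is the standard inequality satisfied by gradient flow at time $a^2/2$. Here it is reached in time at most $\gamma a$.

Step 4 discards the clock, so we must show that many short stages cannot waste much time. For consecutive completed stages, let $a_n$ and $w_n$ be the final clock and peak, and let $d_n$ be the distance from anchor to endpoint. Put $p_n=w_n/a_n$, which is positive by (R4). Step 4 gives

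$$d_n\le \frac{a_nw_n}3=\frac{w_n^2}{3p_n}. \tag{8}$$

Taking $z=\bar x$ in (7), at the restart where the peak is attained, shows that stage $n$ lowers $f$ by at least $w_n^2$.

**Lemma 4.** *Every finite block of consecutive completed stages satisfies*

$$\Big(\min_n p_n\Big)\sum_n a_n\le2\Big(\sum_n w_n^2\Big)^{1/2}.$$

*Proof.* We use induction on the number of stages; an empty block contributes zero. Let $p=\min_i p_i$, and let $n$ be the first index with $p_n\le2p$. Put $A=\sum_{i<n}w_i^2$ and $B=\sum_{i>n}w_i^2$.

Let $x$ be the endpoint of stage $n$ and $z$ the endpoint of the block. By (8), $\|z-x\|\le B/(3p)$. Then (7) and (8) give

$$B\le f(x)-f(z)\le\frac{d_n^2+2d_n\|z-x\|}{a_n^2}\le\frac{w_n^2}9+\frac{2p_n}{9p}B\le\frac{w_n^2}9+\frac49B.$$

Hence $B\le w_n^2/5$. Since $4/\sqrt5+1/5<2$, this implies $(w_n+2\sqrt B)^2\le3(w_n^2+B)$.

Apply the induction hypothesis to the stages before $n$, where $p_i>2p$, and to the stages after $n$. Together with $pa_n\le w_n$, this gives

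$$p\sum_i a_i\le\sqrt A+w_n+2\sqrt B\le\sqrt A+\sqrt3\sqrt{w_n^2+B}\le2\sqrt{A+w_n^2+B}.$$

The last step is the Cauchy–Schwarz inequality. ∎

**Lemma 5.** *Fix $z$ and $\delta>0$. Suppose all anchors and endpoints of a finite block of consecutive completed stages satisfy $\delta\le f-f(z)\le2\delta$. If the first anchor is within distance $\rho$ of $z$, then*

$$\sum_n a_n\le\frac{4\rho}{3\sqrt\delta}.$$

*Proof.* By (7), all anchors and endpoints stay within distance $\rho$ of $z$. If stage $n$ goes from $\bar x$ to $x$, then

$$a_n^2\delta\le\|\bar x-z\|^2-\|x-z\|^2\le2\rho d_n\le\tfrac23\rho\,a_nw_n.$$

So $p_n\ge3\delta/(2\rho)$. The block lowers $f$ by at most $\delta$, so $\sum w_n^2\le\delta$. Apply Lemma 4. ∎

### 3.4 Convergence rates

**Theorem 1.** *Let $f$ be convex, with Lipschitz gradient and a minimizer. The trajectory of Algorithm 1 satisfies*

$$f(X(t))-f(z)\le\frac{(10\gamma)^2\,\|x_0-z\|^2}{t^2}\qquad\text{for all }z\in\mathbb R^d,\ t>0,$$

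*where $\gamma=29$.*

*Proof.* Put $\rho=\|x_0-z\|$ and $\varepsilon=f(X(t))-f(z)$. We may assume $\varepsilon>0$. Consider the runs that begin before time $t$. By (R1), their starting points satisfy $f-f(z)\ge\varepsilon$. By (7), these points are all within distance $\rho$ of $z$.

These runs form stages, and all stages but the last are completed. Put such a completed stage in group $j\ge0$ if its endpoint has $f-f(z)\in[2^j\varepsilon,2^{j+1}\varepsilon)$. By (7), the first stage of group $j$ has final clock at most $\rho/\sqrt{2^j\varepsilon}$. Lemma 5 applies to the remaining stages of the group. So the final clocks of all these stages sum to at most

$$\frac73\sum_{j\ge0}\frac{\rho}{\sqrt{2^j\varepsilon}}\le\frac{8\rho}{\sqrt\varepsilon}.$$

It remains to treat the last stage. If $t$ falls in its first run, (R4) bounds the time spent in the stage by $\rho/\sqrt\varepsilon$. Otherwise, by (7), the run containing $t$ starts with clock at most $\rho/\sqrt\varepsilon$. Then (R3) bounds the time spent in the stage by $\sqrt2\gamma\rho/\sqrt\varepsilon$. In both cases $t\le10\gamma\rho/\sqrt\varepsilon$. ∎

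**Theorem 2.** *Under the same assumptions, for every growth profile $\omega$ of $f$ and every $J\ge1$,*

$$f(X(t))-f^*\le\delta_J\qquad\text{for all }t\ge140\gamma\,\mathcal T_J.$$

*Proof.* Suppose $f(X(t))-f^*>\delta_J$. Again consider the runs that begin before $t$, each followed to its end, and group them into stages. Say that a point has *level* $j$ if $f-f^*\in(\delta_{j+1},\delta_j]$ there. Every one of these runs starts at a level $j<J$. A stage *touches* level $j$ if one of its runs starts at that level.

*Claim: the final clock of each stage is at most $68\sigma_j$ for some level $j$ that it touches.*

Let $\xi_0$ be the anchor. Let $\xi_1,\dots,\xi_n$ be the endpoints of the runs, with clocks $\alpha_1<\dots<\alpha_n$. Put $R=\operatorname{dist}(\xi_0,X^*)$. Applying (7) to the minimizer nearest to $\xi_0$ gives, for all $l$,

$$\|\xi_l-\xi_0\|\le2R,\qquad \alpha_l^2\big(f(\xi_l)-f^*\big)\le R^2. \tag{9}$$

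Let $i$ be the first index with $\|\xi_i-\xi_0\|\ge R/2$, and set $i=n$ if there is none. If $i<n$, then step 4 did not fire at $\xi_{n-1}$, so $2R/\alpha_{n-1}>R/(6\alpha_i)$. By (R3), in either case

$$\alpha_n\le12\sqrt2\,\alpha_i.$$

If $i=1$, let $j$ be the level of $\xi_0$. Then (6) gives $\alpha_1\le4\sigma_j$.

If $i\ge2$, let $j$ be the level of $\xi_{i-1}$. This point is at distance at least $R/2$ from $X^*$, so $R\le2\omega(\delta_j)$. By (9), $\alpha_{i-1}\le\sqrt8\,\sigma_j$, and by (R3), $\alpha_i\le4\sigma_j$. The claim follows because $48\sqrt2<68$.

Charge each stage to the level given by the claim. The stages touching level $j$ are consecutive. Apart from the first and the last, they are completed and have both ends at level $j$. Apply Lemma 5 to these middle stages, with $\delta=\delta_j/2$, $\rho=\omega(\delta_j)$, and $z$ the minimizer nearest to their first anchor. Their final clocks sum to at most $2\sigma_j$.

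The total charge to level $j$ is therefore at most $(2+2\cdot68)\sigma_j$. By (R3), $t\le138\gamma\,\mathcal T_J$. ∎

Evaluating (3) for power-law profiles gives the following rates.

**Corollary 1.** *If in addition $f-f^*\ge\frac\mu2\operatorname{dist}(\cdot,X^*)^2$ with $\mu>0$, then*

$$f(X(t))-f^*\le2^{-\lfloor\sqrt\mu\,t/5800\rfloor}\big(f(x_0)-f^*\big).$$

*If instead $f-f^*\ge\mu\operatorname{dist}(\cdot,X^*)^\nu$ with $\nu>2$, then $f(X(t))-f^*=O(t^{-2\nu/(\nu-2)})$.*

None of these bounds depends on $L$ or on the dimension.

**Remark.** Restart times fixed in advance, finitely many in $[0,t]$, cannot give Theorem 1 with any constant. For $f=\lambda^2x^2/2$ and run lengths $\tau_i$ summing to $t$, we have $X(t)=x_0\prod_i\cos(\lambda\tau_i)$. By Dirichlet's simultaneous approximation theorem (compare [S, Lemma 3]), there are arbitrarily large $\lambda$ with $|X(t)|\ge|x_0|/2$.

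### 3.5 Comparison with the optimal damping

Restarting is not always exactly optimal, as the following example shows. Let $\lambda_1,\lambda_2,\lambda_3\approx2.405,\,5.520,\,8.654$ be the first three zeros of the Bessel function $J_0$. Take $f=\frac12\sum_i\lambda_i^2x_i^2$ and $x_0=(1,1,1)$. The damping $r=1/t$ gives $X_i(t)=J_0(\lambda_it)$, which reaches the minimizer at time $1$.

With restarts alone, coordinate $i$ vanishes at time $1$ only if $\lambda_i\tau\in\{\pi/2,3\pi/2,5\pi/2\}$ for some run length $\tau$. No ratio of two frequencies equals $3$, $5$ or $5/3$, so three different runs are needed. Their total length is at least $\frac\pi2\sum_i\lambda_i^{-1}>1.1$.

Some slowdown is thus unavoidable. The next result bounds it on every individual function.

**Corollary 2.** *Let $f$ be as in Theorem 1. Let $D(T)$ be the supremum of $f(x_0)-f(Z(u))$ over all damped trajectories $Z$ from $x_0$ and all $u\le T$. Then Algorithm 1 satisfies*

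$$f(x_0)-f(X(t))\ge\Big(1-\big(411\,T/t\big)^2\Big)D(T)\qquad\text{for all }t,T>0.$$

*Proof.* On $[0,T]$ we have $\frac12\|\dot Z\|^2\le f(x_0)-f(Z)\le D(T)$. Hence $\|Z(u)-x_0\|^2\le2T^2D(T)$. Apply Theorem 1 with $z=Z(u)$ and take the supremum. ∎

We next show that the time $\mathcal T_J$ in Theorem 2 cannot be improved in order by any damping. The construction adapts the classical chain of affine functions [14]. Oracle lower bounds for growth profiles appear in [13].

**Theorem 3.** *Let $\omega:(0,\delta_0]\to(0,\infty)$ be nondecreasing, with $\omega(\delta)/\sqrt\delta$ nonincreasing, and let $J\ge1$. There is a convex function $f$ in dimension at most $J$, with Lipschitz gradient, growth profile $\omega$ and $f(0)-f^*\le\delta_0$, such that every damped trajectory from $0$ satisfies*

$$f(X(t))-f^*>\delta_J\qquad\text{for all }t\le\mathcal T_J/80.$$

*Proof.* Put $\omega_j=\omega(\delta_j)$ for $j<J$ and $\omega_J=0$. Let $\ell_j=(\omega_j-\omega_{j+1})/16$. We use one coordinate $x_j$ for each $j<J$ with $\ell_j>0$. The index $J-1$ is among them. Define

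$$y_j(x)=\delta_j\Big(1-\frac{x_j}{\ell_j}\Big),\qquad Q=\prod_j[0,\ell_j],$$

$$f(x)=\max_{\theta\ge0,\ \sum_j\theta_j\le1}\Big\{\sum_j\theta_jy_j(x)-\frac\eta2\|\theta\|^2\Big\}+\frac{16\delta_0}{\omega_0^2}\operatorname{dist}(x,Q)^2.$$

Here $\eta>0$ is so small that $\eta\le\delta_{J-1}/4$ and $\sqrt{2\eta}\sum_j\ell_j/\delta_j\le\omega_0/(4\sqrt{\delta_0})$. The function $f$ is convex and has Lipschitz gradient. Also $f\ge0$, $f(\ell)=0$ and $f(0)\le\delta_0$.

*Growth.* We use $\omega(\delta)\ge\omega(\delta')\sqrt{\delta/\delta'}$ for $\delta\le\delta'$. Suppose $f(x)\le\delta\le\delta_0$, and let $\hat x$ be the projection of $x$ onto $Q$. The second term of $f$ gives $\|x-\hat x\|\le\omega(\delta)/4$.

When $y_j>0$, test the maximum with the single nonzero weight $\theta_j=\min\{1,y_j/\eta\}$. This gives $y_j\le2\delta+\sqrt{2\eta\delta}$. Hence

$$0\le\ell_j-\hat x_j\le\ell_j\min\Big\{1,\frac{2\delta+\sqrt{2\eta\delta}}{\delta_j}\Big\}.$$

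For $\delta_j>\delta$ we have $16\ell_j\le\omega(\delta)\sqrt{\delta_j/\delta}$. Summing over $j$ gives

$$\|\hat x-\ell\|\le\sum_{\delta_j\le\delta}\ell_j+\sum_{\delta_j>\delta}\frac{2\delta\ell_j}{\delta_j}+\frac{\omega(\delta)}4\le\Big(\frac1{16}+\frac7{16}+\frac14\Big)\omega(\delta).$$

So $\|x-\ell\|\le\omega(\delta)$, and $\omega$ is a growth profile of $f$.

*Time.* With $\theta$ the maximizer in the definition of $f$,

$$\partial_jf(x)=-\frac{\theta_j\delta_j}{\ell_j}+\frac{32\delta_0}{\omega_0^2}(x_j-\hat x_j).$$

If $y_i\ge y_j+\eta$ for some $i$, then $\theta_j=0$. Otherwise, moving a little weight from $j$ to $i$ would increase the maximized expression.

Let $t_j\le\infty$ be the first time at which $X_j=\ell_j/4$. Let $i$ be the index preceding $j$, with $t_i=0$ if there is none. For $t<t_i$ we have $y_i\ge3\delta_i/4\ge\delta_j+\eta$. So $\partial_jf$ vanishes at the point obtained from $X(t)$ by setting coordinate $j$ to zero. Therefore $|\partial_jf(X(t))|\le L|X_j(t)|$. By (2) and Gronwall's inequality, both $X_j$ and $\partial_jf(X)$ vanish for $t<t_i$.

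Between $t_i$ and $t_j$ we have $\partial_jf(X)\le0$, so $X_j\ge0$ by (2). Then $|\partial_jf(X)|\le\delta_j/\ell_j$, and (2) gives $X_j(t)\le\delta_j(t-t_i)^2/(2\ell_j)$. Thus $t_j\ge t_i+\ell_j/\sqrt{2\delta_j}$. On the other hand,

$$\mathcal T_J=16\sum_j\ell_j\sum_{l=0}^{j}\delta_l^{-1/2}\le16(2+\sqrt2)\sum_j\frac{\ell_j}{\sqrt{\delta_j}}.$$

It follows that $t_{J-1}\ge\mathcal T_J/80$. Up to that time, $f(X)\ge y_{J-1}-\eta/2\ge\frac58\delta_{J-1}>\delta_J$. ∎

## 4 Discrete Case Analysis

Now let $f=g+h$. Here $g$ is convex on $\mathbb R^d$ with $L$-Lipschitz gradient, and $h$ is closed, proper and convex. Fix $0<s\le1/L$ and write $P_s(y)=\operatorname{prox}_{sh}(y-s\nabla g(y))$. Starting points and comparison points lie in the domain of $h$.

A run from $x$ is the unit-momentum iteration of [S], with indices counted from the start of the run:

$$x_{-1}=x_0=x,\qquad y_k=x_k+(x_k-x_{k-1}),\qquad x_{k+1}=P_s(y_k). \tag{10}$$

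The counterparts of $K$ and $Y$ are

$$e_k=\|x_k-x_{k-1}\|^2,\qquad W_k=\sum_{i=0}^{k-1}(k-i)(2e_i+e_{i+1})=\sum_{i=1}^k\big(3(k-i)+1\big)e_i.$$

Two running sums suffice to update $W_k$. The clock is $a=\sqrt{sb}$, where $b$ is an integer.

> **Algorithm 2.** Set $x=\bar x=x^{(0)}$ and $b=w=0$. Repeat:
>
> 1. Put $m=\max\{1,\lfloor\sqrt b/36\rfloor\}$ and start the run (10) at $x$.
> 2. Stop at the first $k\ge m$ for which either $k=12m$ or
> $$\big(b+k(k+1)\big)e_k\ge2W_k. \tag{11}$$
> 3. Set $x\leftarrow x_k$, then $b\leftarrow b+k(k+1)$, then $w\leftarrow\max\{w,\|x-\bar x\|/\sqrt{sb}\}$.
> 4. If $\|x-\bar x\|/\sqrt{sb}\le w/3$, set $\bar x\leftarrow x$ and $b\leftarrow0$, $w\leftarrow0$.

We need the standard proximal gradient inequality.

**Lemma 6** ([15, Lemma 2.3]; also [S, Lemma 4] with $\mu=0$). *For all $y$ and $z$,*

$$2s\big(f(P_s(y))-f(z)\big)\le\|y-z\|^2-\|P_s(y)-z\|^2.$$

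The discrete iteration can lose energy, so the speed need not return as it does in Lemma 3. The next lemma shows that, when it does not return, the lost energy pays for the forced restart at $k=12m$.

**Lemma 7.** *Assign duration $\sqrt s$ to each step. Every run of Algorithm 2 that starts outside $X^*$ satisfies (R1)–(R4) with $\gamma=73$.*

*Proof.* Put $H_i=2sf(x_i)+e_i$. Lemma 6 with $y=y_i$ and $z=x_i$ gives $H_{i+1}\le H_i$. Since $e_0=0$, this proves (R1).

Let $k$ be the length of the run. Put $\Gamma=H_0-H_k\ge0$ and $q_i=\|x_i-z\|^2$. The parallelogram law gives $\|y_i-z\|^2=2q_i-q_{i-1}+2e_i$. By Lemma 6 and $H_{i+1}\ge H_k$,

$$q_{i+1}-2q_i+q_{i-1}\le2e_i+e_{i+1}-\big(H_k-2sf(z)\big)\qquad(0\le i<k). \tag{12}$$

Multiply by $k-i$ and sum over $i$, using $q_{-1}=q_0$. We obtain

$$q_k+sk(k+1)\big(f(x_k)-f(z)\big)\le q_0+W_k-\tfrac12k(k+1)e_k.$$

Since $2s(f(x_0)-f(x_k))=e_k+\Gamma$, it follows that

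$$E_z(a_+,x_k)-E_z(a,x_0)\le W_k-\tfrac12\big(b+k(k+1)\big)e_k-\tfrac12b\,\Gamma. \tag{13}$$

If (11) holds at $k$, this proves (R2). That covers the case $m=1$, because $W_1=e_1$ and so (11) always holds at $k=1$.

Otherwise $m\ge2$, $b\ge36^2m^2$ and $k=12m$, and (11) fails at every index from $m$ to $k$. Since $W_i$ is nondecreasing, $e_i\le2W_k/b$ at those indices. Let $M=e_j$ be the largest of $e_1,\dots,e_{m-1}$. Then

$$W_k\le3kmM+\frac{3k^2}2\cdot\frac{2W_k}b\le36m^2M+\frac{W_k}3,$$

so $W_k\le54m^2M$.

Now take $z=x_j$ in (12). Then $q_j=0\le q_{j-1}$, and $H_k-2sf(x_j)=H_k-H_j+M\ge M-\Gamma$. Multiplying by $k-i$ and summing over $j\le i<k$ gives

$$0\le q_k\le W_k-\tfrac12(k-j)(k-j+1)(M-\Gamma).$$

Since $k-j\ge11m$, we get $M-\Gamma\le108M/121$, that is, $\Gamma\ge13M/121$. Hence

$$\tfrac12b\,\Gamma\ge648\cdot\tfrac{13}{121}\,m^2M\ge54m^2M\ge W_k.$$

So (13) proves (R2) in this case too.

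For (R3), put $b_+=b+k(k+1)$. We have $\sqrt b<36(k+1)$ and $\sqrt{b_+}<37(k+1)$. Therefore

$$\sqrt{b_+}-\sqrt b=\frac{k(k+1)}{\sqrt b+\sqrt{b_+}}\ge\frac k{73}.$$

If $b>0$, then $b\ge2$, and either $k=1$ or $k\le\sqrt b/3$. In both cases $b_+\le2b$.

Finally, if $b=0$, the run is a single proximal gradient step. It moves because $x\notin X^*$, and Lemma 6 gives the inequality in (R4). ∎

**Theorem 4.** *Let $f=g+h$ be as above and have a minimizer, and let $0<s\le1/L$. Let $x^{(N)}$ be the iterate of Algorithm 2 after $N\ge1$ proximal gradient steps in total, and put $\gamma=73$. Then*

$$f(x^{(N)})-f(z)\le\frac{(10\gamma)^2\,\|x^{(0)}-z\|^2}{sN^2}\qquad\text{for all }z.$$

*Moreover, for every growth profile $\omega$ of $f$ with $\delta_0\ge f(x^{(0)})-f^*$, and every $J\ge1$,*

$$f(x^{(N)})-f^*\le\delta_J\qquad\text{for all }N\ge140\gamma\big(J+\mathcal T_J/\sqrt s\big).$$

*Proof.* By Lemma 7, the proofs of Lemmas 4 and 5 and of Theorem 1 apply with $t=N\sqrt s$. The proof of Theorem 2 uses (6) only to obtain $\alpha_1\le4\sigma_j$. Here $\alpha_1=\sqrt{2s}$, so that proof applies with $\sigma_j$ replaced by $\sigma_j+\sqrt s$. ∎

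**Corollary 3.** *If in addition $f-f^*\ge\frac\mu2\operatorname{dist}(\cdot,X^*)^2$ with $0<\mu s\le1$, and in particular if $g$ is $\mu$-strongly convex, then*

$$f(x^{(N)})-f^*\le2^{-\lfloor N\sqrt{\mu s}/25000\rfloor}\big(f(x^{(0)})-f^*\big).$$

*Proof.* Here $J+\mathcal T_J/\sqrt s\le(1+\sqrt2)J/\sqrt{\mu s}$, and $140\cdot73\,(1+\sqrt2)<25000$. ∎

## 5 Conclusion

On convex problems with a minimizer, acceleration requires neither friction, randomization, averaging, nor knowledge of the growth constant. Undamped motion with well-timed restarts is enough. For quadratic or flatter growth, with dimension and Lipschitz constant unrestricted, Theorems 2 and 3 solve the optimal damping problem of [S] in the worst case, up to an absolute factor. Theorem 4 gives accelerated rates for its unit-momentum iteration.

These results concern a new restart test, and they do not decide whether the gradient test of [S] always fires. Our constants are large and have not been optimized. We report no numerical experiments and make no claim about practical speed. The exact price of replacing friction by restarts is not determined here.
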